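# Nearly Minimax Optimal Online Influence Maximization with Node-Level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online influence maximization in the independent cascade model when the learner sees which nodes become active at each step, but not which edges activated them. On a network with $n$ nodes, the best known worst-case regret over $T$ rounds is $\tilde O(n^{7/2}\sqrt T/\gamma)$, where $\gamma$ depends on the edge probabilities and may be exponentially small or zero. Removing $\gamma$ has been an open problem. We give an algorithm whose regret with $k$ seeds is $\tilde O(n\sqrt{nkT}+\mathrm{poly}(n))$, and never more than $\tilde O(n^3\sqrt T)$, for every directed graph and all edge probabilities. We also prove a lower bound of $\Omega(n\sqrt{nkT})$ when $k$ is at most a small multiple of $n^{1/5}$. For these budgets and polynomially large $T$, this determines the minimax regret up to logarithmic factors. The leading term does not depend on the number of edges. The algorithm adapts variance-weighted regression from linear mixture Markov decision processes, and combines it with a new $n$-dimensional expansion of the influence function.

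## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a network (Kempe et al., 2003). In the online version, the diffusion parameters are unknown and must be learned from the cascades that the learner itself starts. Most of the theory assumes *edge-level* feedback, which reveals the outcome of every activation attempt. The problem is then a combinatorial semi-bandit, and regret $\tilde O(nm\sqrt T)$ is achievable on a graph with $m$ edges (Wang and Chen, 2017).

Often one observes only who became active and when. This is *node-level* feedback (Vaswani et al., 2015). For the independent cascade (IC) model, Zhang et al. (2022) proved a worst-case regret bound of $\tilde O(n^{7/2}\sqrt T/\gamma)$. Here $\gamma$ is a lower bound on the probability that a node resists all of its in-neighbors. It can decay exponentially in the degree, and a single sure edge makes it zero. They asked whether $\gamma$ can be removed. The correct dependence on $n$ and $k$ has also been unknown. We therefore ask:

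> *What is the minimax regret of online influence maximization in the IC model with node-level feedback?*

Our starting point is the work of Zhou, Gu and Szepesvári (2021) on linear mixture Markov decision processes (MDPs). They weight each observation by an upper confidence bound on its variance, and use a coarse estimate to build a sharp Bernstein-type one. They then control the noise of a whole episode by the law of total variance. We carry this plan over to cascades and obtain the following results.

- We give a variance-weighted regression procedure that learns the cascade distributions of any family of seed sets. After a short warm-up it plays only sets from that family, and its error does not involve $\gamma$.
- We show that, conditionally on a reverse reachable set, the error in estimated influence is linear in an $n$-dimensional feature of the seed set, up to a second-order remainder. This holds although the model has $m$ parameters.
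- We combine these tools into an algorithm, Cascade-Elim, with regret $\tilde O(\min\{n\sqrt{nkT}+n^{11},\ n^3\sqrt T\})$. It needs no assumption on the edge probabilities.
- We prove a lower bound of $\Omega(n\sqrt{nkT})$ for $n\ge ck^5$ and $T\ge n^6$, where $c$ is an absolute constant. The learner may seed any node.

Our results are statistical. Regret is measured against the exact optimum, which is NP-hard to compute even with known parameters, and Cascade-Elim does not run in polynomial time.

Sections 2 and 3 cover prior work and the model. Section 4 develops the tools, Section 5 presents the algorithm and both regret bounds, and Section 6 concludes. Complete proofs are in the appendices.

**Notation.** For discrete distributions, let $h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Recall that $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$. We write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli distributions and $\mathbf 1_A$ for the indicator vector of a set $A$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of $\log(nT)$.

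## 2 Related Work

**Online Influence Maximization.** Edge-level feedback is treated by Wen et al. (2017) and Wang and Chen (2017), and with variance-aware confidence bounds by Liu et al. (2022). For node-level feedback, Li et al. (2020) obtained $\sqrt T$ regret in the linear threshold model, and Yang and Truong (2021) did so for a feature-based IC model. The closest work is Zhang et al. (2022). We adopt their decomposition of a cascade into Bernoulli trials and their warm-up with single seeds. Carpentier and Valko (2016) proved lower bounds for a one-step model with one seed.

**Variance-Weighted Regression.** Weighted estimators for heteroscedastic bandits were studied by Kirschner and Krause (2018). Zhou et al. (2021) showed how to use them when the variances must be learned from the same model. Section 4.3 is a nonlinear version of their method.

**Other Ingredients.** Reverse reachable sets are due to Borgs et al. (2014). Phased elimination with an experimental design is standard (Lattimore and Szepesvári, 2020), as is the one-step correction of a preliminary estimate. Our lower bound uses a code in which each symbol has many disjoint recovery sets, as in Fazeli et al. (2015). Sadeh et al. (2020) bound the variance of a cascade in terms of its depth, which helps explain why our hard instances are deep.

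## 3 Preliminaries

**Independent Cascades.** Let $G=(V,E)$ be a known simple directed graph with $n\ge2$ nodes and $m\ge1$ edges. Let $E_v$ be the set of edges entering $v$, and put
$$d_v=|E_v|,\qquad D=\sum_v d_v^2\in[m,n^3].$$
Independently of the others, each edge $e$ is *blocked* with probability $y_e\in[0,1]$ and *live* otherwise. Given seeds $S$, let $B_j$ be the set of nodes at live distance $j$ from $S$. Put $A_j=\bigcup_{i\le j}B_i$ and $A=\bigcup_jB_j$. The *cascade* $X=(B_0,B_1,\dots)$ has law $P_y^S$, and the influence of $S$ is $f_y(S)=\mathbb E|A|$.

If $v\notin A_j$ and the set $z$ of edges from $B_j$ to $v$ is nonempty, we call $z$ a *trial at $v$*. Its outcome is $Y=\mathbb 1\{v\notin B_{j+1}\}$. Order the trials by step and then by node. Given the earlier outcomes, $Y$ is Bernoulli with mean
$$y(z)=\prod_{e\in z}y_e.$$
The outcomes determine $X$, and each edge lies in at most one trial.

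**Online Learning.** Let $\mathcal S=\{S\subseteq V:1\le|S|\le k\}$, where $k\le n$. In round $t$, the learner picks $S_t\in\mathcal S$ and observes a fresh cascade drawn from $P_{y^*}^{S_t}$, where $y^*$ is unknown. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big[\max_{S\in\mathcal S}f_{y^*}(S)-f_{y^*}(S_t)\Big].$$

**Reverse Reachable Sets.** Draw a uniform root $r\in V$ independently of the edges. Let $R$ consist of $r$ and all nodes with a live path to $r$. Then $r\notin A$ exactly when $R\cap S=\emptyset$, so
$$F_y(S):=1-f_y(S)/n=\mathbb P_y(R\cap S=\emptyset).$$

**Discretization.** For the upper bounds we assume $T\ge n$, since otherwise the regret is at most $nT\le n\sqrt{nT}$. Put
$$Q=(nT)^2,\qquad L=\log Q>2,\qquad \mathcal G=\{1/Q,2/Q,\dots,1-1/Q\}.$$
Round $y^*$ to $\mathcal G^E$. The live edges of the two instances can be coupled to agree in each round, except with probability $m/Q\le T^{-2}$. The expected regrets of any algorithm on them thus differ by at most $3n$. We may therefore assume $y^*\in\mathcal G^E$ in all upper-bound arguments. We write $F=F_{y^*}$.

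## 4 Challenges and New Technical Tools

### 4.1 Barriers to Minimax Optimality with Node-Level Feedback

The existing analysis treats each node as a generalized linear model in the parameters $\log y_e$. This loses in two places.

First, it uses a uniform lower bound on $y(z)$, which introduces $\gamma$. Yet a trial with tiny $y(z)$ also has tiny variance, and a weighted regression can exploit this.

Second, it bounds the error of each trial separately and adds the bounds. The normalized influence is the mean of a single bounded variable, so the total variance is at most a constant. Even after using this fact, a design over the $m$ edge parameters would give a bound that scales with $\sqrt m$. We address this second loss first.

### 4.2 An $n$-Dimensional Expansion of the Influence Function

Fix a preliminary estimate $\hat y\in\mathcal G^E$, and write $\hat F=F_{\hat y}$. Let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ refer to the root and the live edges drawn under $\hat y$. These determine $R$, and also the cascade $X$ from any given $S$. **The law of $R$ does not depend on $S$.**

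Let $\Lambda=P^S_{y^*}(X)/P^S_{\hat y}(X)$ and $I_S=\mathbb 1\{R\cap S=\emptyset\}$. Define
$$\rho_R(S)=I_S\,\hat{\mathbb E}[\Lambda-1\mid R],\qquad \boldsymbol\psi_R(S)=I_S\,\hat{\mathbb E}[\mathbf 1_A\mid R]\in\mathbb R^n,$$
and let $\boldsymbol\theta_R\in\mathbb R^n$ have coordinates
$$\boldsymbol\theta_R(u)=\sum_{v\in R:\,(u,v)\in E}\log\frac{y^*_{uv}}{\hat y_{uv}}.$$
For a function $\alpha:2^V\to[-1,1]$, define the statistic
$$U_\alpha(S,X)=\hat{\mathbb E}[\alpha(R)I_S\mid X]-\hat{\mathbb E}[\alpha(R)I_S].$$
The learner can compute $\boldsymbol\psi_R$ and $U_\alpha$ from $\hat y$. It never needs to observe $R$.

**Theorem 4.1.** *Suppose $h^2(P^S_{\hat y},P^S_{y^*})\le\eta$. Let $\mathbb E$ and $\mathrm{Var}$ refer to $X\sim P^S_{y^*}$. Then:*

1. *$F(S)-\hat F(S)=\hat{\mathbb E}\rho_R(S)$ and $\mathbb EU_\alpha(S,X)=\hat{\mathbb E}[\alpha(R)\rho_R(S)]$.*
2. *$\hat{\mathbb E}\,|\rho_R(S)-\langle\boldsymbol\psi_R(S),\boldsymbol\theta_R\rangle|\le4mL\eta$.*
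3. *$\mathrm{Var}\,U_\alpha(S,X)\le2\hat{\mathbb E}\alpha(R)^2+2\eta$.*
4. *For every $\mathcal B\subseteq2^V$, $\ \hat{\mathbb E}[\mathbb 1\{R\in\mathcal B\}|\rho_R(S)|]\le\eta+2\sqrt{\eta\,\hat{\mathbb P}(R\in\mathcal B)}$.*

*Proof.* See Appendix A.1. ∎

Thus the error in influence is an average of $n$-dimensional linear regression problems, one for each $R$. A single cascade supplies data to all of them. By part 3, they share one variance budget.

We need one design that serves all these problems. For a tuple $\mathbf S=(S_1,\dots,S_s)$, put
$$u_R(\mathbf S,S)=\min\Big\{\|\boldsymbol\alpha\|_2^2:\ \sum_{i=1}^s\alpha_i\boldsymbol\psi_R(S_i)=\boldsymbol\psi_R(S)\Big\},\tag{1}$$
with $u_R=\infty$ if there is no solution.

**Lemma 4.2.** *For every nonempty $\mathcal A\subseteq\mathcal S$ and every $s\ge1$, there is a distribution $\nu$ on $\mathcal A^s$ such that*
$$\mathbb E_{\mathbf S\sim\nu}\,\hat{\mathbb E}\min\{1,u_R(\mathbf S,S)\}\le2n/s\qquad\text{for all }S\in\mathcal A.$$

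*Proof.* See Appendix A.2. ∎

### 4.3 Weighted Regression for Cascades

Theorem 4.1 requires an estimate that is accurate in Hellinger distance. To keep the regret small, we must obtain it while playing almost only good seed sets.

**Warm-up.** Play each singleton $N_0=\lceil\sqrt{T/n}\rceil$ times. The first step of these cascades gives $N_0$ independent samples of every edge. Let $\bar y_e$ be the fraction in which $e$ was blocked, and put
$$\mathcal C^0_v=\{y\in\mathcal G^{E_v}:N_0\,\mathrm{kl}(\bar y_e,y_e)\le L\text{ for all }e\in E_v\},\qquad \mathcal C^0=\prod_v\mathcal C^0_v.$$
Nodes with $d_v=0$ are ignored. By the Chernoff bound, $y^*\in\mathcal C^0$ with probability at least $1-2/T^2$. If $\mathcal C^0$ is empty, the learner plays arbitrarily from then on.

**Variance Estimator.** Given a confidence set $\mathcal C_t=\prod_v\mathcal C_{t,v}$, let $a_t(z)$ and $b_t(z)$ be the minimum and maximum of $y(z)$ over $y\in\mathcal C_t$. We use
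$$\bar\sigma_t^2(z)=b_t(z)\,(1-a_t(z)).\tag{2}$$
This bounds the variance of the trial under every plausible parameter. It is also at least $b_t(z)-a_t(z)$, which controls the range of the weighted noise.

> **Algorithm 1: Weighted-Explore$(\mathcal A,N)$**
>
> Set $\mathcal C_1=\mathcal C^0$ and $\beta_v=16d_vL$. For $t=1,\dots,N$:
>
> 1. Play $S_t\in\mathcal A$ maximizing $\mathrm{diam}_t(S)=\max_{y,y'\in\mathcal C_t}h^2(P^S_y,P^S_{y'})$.
> 2. For each $v$, let
> $$\mathcal L_{t,v}(y)=\sum_{i\le t}\ \sum_{\text{trials }(z,Y)\text{ at }v\text{ in round }i}\frac{(y(z)-Y)^2}{\bar\sigma_i^2(z)}.$$
> 3. Set $\mathcal C_{t+1,v}=\{y\in\mathcal C_{t,v}:\mathcal L_{t,v}(y)\le\min_{\mathcal C_{t,v}}\mathcal L_{t,v}+\beta_v\}$.
>
> Return any $\hat y\in\mathcal C_{N+1}$.

**Theorem 4.3.** *Let $\Gamma=\lceil c_1nDL^2\rceil$ for a sufficiently large absolute constant $c_1$. Suppose $y^*\in\mathcal C^0$ and $N\le T$. With probability at least $1-(n+1)/Q$, the output of Algorithm 1 satisfies*
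$$h^2(P^S_{\hat y},P^S_{y^*})\le\Gamma/N\qquad\text{for all }S\in\mathcal A.$$

*Proof.* See Appendix A.3. ∎

## 5 Optimal Exploration for Independent Cascades

### 5.1 The Proposed Algorithm

Cascade-Elim keeps a family $\mathcal A$ of candidate seed sets. In each phase it learns a coarse model of their cascades, corrects the resulting influence estimates, and discards poor candidates. For a sufficiently large absolute constant $c_2\ge1$, define
$$\iota=\log(Q|\mathcal S|),\qquad \Xi=n^2L\Gamma^2,\qquad \varepsilon_N=\min\Big\{\sqrt{\Gamma/N},\ c_2\big(\sqrt{n\iota/N}+\Xi/N\big)\Big\}.$$

> **Algorithm 2: Cascade-Elim**
>
> Run the warm-up and set $\mathcal A=\mathcal S$. For $N=1,2,4,\dots$, until $T$ rounds have been played:
>
> 1. Let $\hat y=$ Weighted-Explore$(\mathcal A,N)$.
> 2. If $\varepsilon_N=\sqrt{\Gamma/N}$, set $\tilde F=\hat F$ and go to step 5.
> 3. Take $\nu$ from Lemma 4.2 with $s=\Gamma$. In each of $J=\lfloor N/\Gamma\rfloor$ independent blocks, draw $\mathbf S\sim\nu$, play $S_1,\dots,S_\Gamma$, and observe $X_1,\dots,X_\Gamma$.
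> 4. For each $S\in\mathcal A$ and each block, let $\boldsymbol\alpha(R)$ be the minimizer in (1) if $u_R(\mathbf S,S)\le1$, and zero otherwise. Set $\tilde F(S)$ to $\hat F(S)$ plus the average over blocks of
> $$U=\sum_{i=1}^\Gamma U_{\alpha_i}(S_i,X_i).$$
> 5. Replace $\mathcal A$ by $\{S\in\mathcal A:\tilde F(S)\le\min_{\mathcal A}\tilde F+2\varepsilon_N\}$.

**Lemma 5.1.** *Suppose $y^*\in\mathcal C^0$, and consider a phase with $N\le T$ run to its end. Given the past, with probability at least $1-(n+3)/Q$, we have $|\tilde F(S)-F(S)|\le\varepsilon_N$ for all $S\in\mathcal A$.*

*Proof.* See Appendix B.1. ∎

### 5.2 Regret Upper Bound

**Theorem 5.2.** *For every directed graph, every $y^*\in[0,1]^E$, and all $k$ and $T$, Cascade-Elim satisfies*
$$\mathbb E\,\mathrm{Regret}(T)=O\Big(\min\Big\{n\sqrt{nT\big(k\log\tfrac{en}{k}+L\big)}+n^5D^2L^6,\ \ nL\sqrt{nDT}\Big\}\Big).$$

*Proof sketch.* The correction cancels the linear part of the error of $\hat F$, except on reverse reachable sets of total probability $O(n/\Gamma)$. These sets contribute $O(\sqrt{n/N})$, and all second-order terms are $O(\Xi/N)$. Each block has variance of order $n/\Gamma$, so Bernstein's inequality gives accuracy $\sqrt{n\iota/N}$. We then sum over phases. The full proof is in Appendix B.2. ∎

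**Remark 5.3.** Neither bound involves $\gamma$, which answers the question of Zhang et al. (2022). The second bound is $\tilde O(n^3\sqrt T)$ for every $T$. The first is $\tilde O(n\sqrt{nkT})$ once $T\ge n^7D^4$.

### 5.3 Lower Bound

**Theorem 5.4.** *There is an absolute constant $c$ with the following property. Whenever $n\ge ck^5$ and $T\ge n^6$, there is a graph on $n$ nodes such that every algorithm has, for some $y^*$,*
$$\mathbb E\,\mathrm{Regret}(T)=\Omega\big(n\sqrt{nkT}\big).$$

*Proof sketch.* A hub with many followers would create large noise, but the learner could simply seed it. We replace the hub by a *pool* in which the cascade behaves like a nearly critical branching process. One pool node is worth only $O(n/k)$, yet a population of about $k$ active nodes persists for about $k$ steps.

There are $k$ gadgets, each hiding one good seed among $\Theta(n/k)$. A good seed adds $\Delta$ to the pool's activation rate at each of $\Theta(k)$ steps, and so gains $\Omega(n\Delta)$. At each step the pool's own activity masks this signal, so one play reveals only $O(\Delta^2)$ information.

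Giving each candidate seed a private path of length $k$ would use too many nodes. Instead, the candidates share paths indexed by lines of an affine plane, arranged so that the signal cancels for every wrong seed. Taking $\Delta^2\asymp n/(kT)$ gives regret of order $kTn\Delta$. The full proof is in Appendix B.3. ∎

**Remark 5.5.** By Theorems 5.2 and 5.4, the minimax regret over $n$-node networks is $\tilde\Theta(n\sqrt{nkT})$ whenever $n\ge ck^5$ and $T\ge n^{19}$.

## 6 Conclusion and Future Work

We removed the nondegeneracy assumption from online influence maximization with node-level feedback. We also showed that the leading term of the minimax regret is governed by the number of nodes rather than the number of edges.

The upper bounds hold for all $k$ and $T$, but we have proved optimality only for $k\le(n/c)^{1/5}$ and for $T$ above a large polynomial in $n$. The exact rate outside this range remains open. So do an implementation with a standard offline oracle and the corresponding result for the linear threshold model.

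## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 4.1

**Part 1.** Put $g_\alpha=\hat{\mathbb E}[\alpha(R)I_S\mid X]$. Since $\Lambda$ is a function of $X$,
$$\mathbb EU_\alpha=\hat{\mathbb E}[(\Lambda-1)g_\alpha]=\hat{\mathbb E}[(\Lambda-1)\alpha(R)I_S]=\hat{\mathbb E}[\alpha(R)\rho_R(S)].$$
For $\alpha\equiv1$ we have $g_\alpha=1-|A|/n$, which gives the first identity.

**Part 2.** If $R$ meets $S$, both $\rho_R(S)$ and $\boldsymbol\psi_R(S)$ vanish. So condition on a value of $R$ disjoint from $S$.

This conditioning involves only the root and the edges with heads in $R$. It forces every edge entering $R$ from outside to be blocked. The conditional cascade is therefore an IC cascade on $G-R$ with parameter $\hat y$.

Let $\Lambda'$ be the product of the likelihood ratios of the trials at nodes outside $R$. Then $\hat{\mathbb E}[\Lambda'\mid R]=1$. The trials at nodes of $R$ all have outcome 1, and they partition the edges from $A$ to $R$. Hence
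$$\log\Lambda-\log\Lambda'=\langle\mathbf 1_A,\boldsymbol\theta_R\rangle.$$
With $\chi(x)=x-1-\log x\ge0$, it follows that
$$\rho_R(S)-\langle\boldsymbol\psi_R(S),\boldsymbol\theta_R\rangle=\hat{\mathbb E}[\chi(\Lambda)-\chi(\Lambda')\mid R].$$
Apply the chain rule for KL divergence on $G-R$ and then on $G$:
$$\hat{\mathbb E}[I_S\chi(\Lambda')]=\hat{\mathbb E}\Big[I_S\!\!\sum_{z\text{ outside }R}\!\!\mathrm{kl}(\hat y(z),y^*(z))\Big]\le\hat{\mathbb E}\sum_z\mathrm{kl}(\hat y(z),y^*(z))=\hat{\mathbb E}\chi(\Lambda).$$
The left side of part 2 is thus at most $2\hat{\mathbb E}\chi(\Lambda)$.

We finish with the standard inequality
$$\chi(x)\le\big(2+\max\{0,-\log x\}\big)(\sqrt x-1)^2.$$
To check it, put $s=\sqrt x$. For $s\ge1$, use $\log s\ge(s-1)-(s-1)^2/2$. For $s<1$, use $-\log s\le(1-s)/\sqrt s$ and $2\sqrt s(2-s)\le(1+s)(2-s)\le3-s$.

Since $\Lambda\ge Q^{-m}$ and $\hat{\mathbb E}(\sqrt\Lambda-1)^2\le\eta$, we get $\hat{\mathbb E}\chi(\Lambda)\le(2+mL)\eta\le2mL\eta$.

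**Part 3.** The law of total variance gives $\hat{\mathbb E}g_\alpha^2\le\hat{\mathbb E}\alpha(R)^2$. Also $|g_\alpha|\le1$ and $\Lambda\le2+2(\sqrt\Lambda-1)^2$. Therefore
$$\mathrm{Var}\,U_\alpha\le\hat{\mathbb E}[\Lambda g_\alpha^2]\le2\hat{\mathbb E}\alpha(R)^2+2\eta.$$

**Part 4.** Use $|\Lambda-1|\le(\sqrt\Lambda-1)^2+2|\sqrt\Lambda-1|$ and the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Lemma 4.2

By the minimax theorem for finite games, it suffices to find a suitable $\nu$ against each distribution $\pi$ of the target $S$. We take $\nu=\pi^{\otimes s}$.

Draw $S_0,\dots,S_s$ independently from $\pi$, fix $R$, and write $\boldsymbol\psi_i=\boldsymbol\psi_R(S_i)$. The leverages
$$\lambda_i=\boldsymbol\psi_i^\top\Big(\sum_{j=0}^s\boldsymbol\psi_j\boldsymbol\psi_j^\top\Big)^{+}\boldsymbol\psi_i$$
sum to the rank of the matrix, which is at most $n$. Exchangeability gives $\mathbb E\lambda_0\le n/(s+1)$.

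Now $\lambda_0$ is the least squared norm of a representation of $\boldsymbol\psi_0$ by all $s+1$ vectors. Writing $u=u_R((S_1,\dots,S_s),S_0)$, we obtain
$$\lambda_0=\min_t\{t^2+(1-t)^2u\}=\frac{u}{1+u},$$
with $\lambda_0=1$ if $u=\infty$. Hence $\min\{1,u\}\le2\lambda_0$. Averaging over $R$, whose law does not depend on the seeds, proves the lemma. ∎

### A.3 Proof of Theorem 4.3

We need three lemmas. The first is a known chain rule (Jayram, 2009), for which we include a short proof.

**Lemma A.1.** *Let $P,P'$ be laws of a finite sequence with the same support. Let $h_i$ be the Hellinger distance between their conditional laws at step $i$. Then $h^2(P,P')\le10\,\mathbb E_P\sum_ih_i^2$.*

*Proof.* Let $M_i$ be the square root of the likelihood ratio $P'/P$ of the first $i$ steps. Under $P$, the process $M_i^2$ is a martingale, and $\mathbb E[M_i\mid\text{past}]=M_{i-1}(1-h_i^2/2)$. Let $\tau$ be the first step with $M_i>2$, or the last step if there is none. Then
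$$\mathbb E(M_\tau-1)^2=2-2\mathbb EM_\tau=\mathbb E\sum_{i\le\tau}M_{i-1}h_i^2\le2\,\mathbb E\sum_ih_i^2.$$
Since $x\le2(x-1)^2$ for $x\ge2$,
$$h^2(P,P')\le2-2\mathbb EM_\tau+2\mathbb E[M_\tau\mathbb 1\{M_\tau>2\}]\le5\,\mathbb E(M_\tau-1)^2.\qquad∎$$

**Lemma A.2.** *With probability at least $1-n/Q$, the following holds for all $t$ and $v$. The set $\mathcal C_{t+1}$ contains $y^*$, and every $y\in\mathcal C_{t+1,v}$ satisfies*
$$G_{t,v}(y):=\sum_{i\le t}\ \sum_{z\text{ at }v\text{ in round }i}\frac{(y(z)-y^*(z))^2}{\bar\sigma_i^2(z)}\le4\beta_v.$$

*Proof.* Fix $v$ and $y\in\mathcal G^{E_v}$. Consider the rounds $i$ in which $\mathcal C_{i,v}$ contains both $y$ and the restriction of $y^*$. For a trial at $v$ in such a round, put
$$g=y(z)-y^*(z),\qquad \zeta=g\,(Y-y^*(z))/\bar\sigma_i^2(z).$$
By (2), $|\zeta|\le1$. Conditionally on the past, $\zeta$ has mean zero and variance at most $g^2/\bar\sigma_i^2(z)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\sum\zeta/4-G_{t,v}(y)/16)$ is a supermartingale.

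By Ville's inequality, with probability at least $1-Q^{-d_v-1}$ we have $\sum\zeta\le G_{t,v}(y)/4+4(d_v+1)L$ throughout these rounds. Then
$$\mathcal L_{t,v}(y)-\mathcal L_{t,v}(y^*)=G_{t,v}(y)-2\sum\zeta\ge G_{t,v}(y)/2-\beta_v.$$
Take a union bound over $y$ and $v$. By induction on $t$, the parameter $y^*$ is never removed. For a surviving $y$, the left side is then at most $\beta_v$. ∎

The third lemma replaces the assumption on $\gamma$. Put $\kappa_v=4d_vL/N_0$. We classify the sets $z\subseteq E_v$ as follows:

- $z$ is *light* if it is empty or $y^*(z)\ge400\kappa_v$, and *heavy* otherwise.
- A nonempty $z$ is *negligible* if it is a disjoint union of two heavy sets, and *regular* otherwise.

**Lemma A.3.** *Suppose $y^*\in\mathcal C^0$. There is a map $\Phi:\mathcal C^0_v\to[-Q,Q]^{E_v}$ such that, for every $y\in\mathcal C^0_v$:*

- *if $z$ is negligible, then $y(z)\le(441\kappa_v)^2$;*
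- *if $z$ is regular, then $|y(z)-y^*(z)|$ is within a factor 5 of $y^*(z)\,|\langle\mathbf 1_z,\Phi(y)\rangle|$.*

*Proof.* For each edge, the Bernoulli laws with means $y_e$ and $y_e^*$ have $h^2\le4L/N_0$. Squared Hellinger distance is subadditive over products, and $y(z)$ is the probability of one outcome of a product. Hence
$$\big|\sqrt{y(z)}-\sqrt{y^*(z)}\big|\le\sqrt{\kappa_v}\qquad\text{for all }z\subseteq E_v.$$
Heavy sets therefore have $y(z)\le441\kappa_v$, which proves the first claim. Light sets have $|\log(y(z)/y^*(z))|\le1/8$.

Let $\xi_e=\log(y_e/y_e^*)$ and $\Phi(y)_e=\phi(\xi_e)$, where
$$\phi(\xi)=\begin{cases}-1,&\xi<-1,\\ \xi,&|\xi|\le1,\\ e^{\xi-1},&\xi>1.\end{cases}$$
Order the edges of a regular $z$. Let $z_1$ be its longest light proper prefix, let $e'$ be the next edge, and let $z_2$ be the rest. If $z_2$ is nonempty, then $z_1\cup\{e'\}$ is heavy, so $z_2$ is light by regularity.

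Subsets of light sets are light, so $\phi(\xi_e)=\xi_e$ on $z_1\cup z_2$. The sum $x$ of these values satisfies $|x|\le1/4$. With $\xi=\xi_{e'}$, it remains to compare $|e^{x+\xi}-1|$ with $|x+\phi(\xi)|$.

- If $|\xi|\le1$, they are within a factor $e^{5/4}$, by the mean value theorem.
- If $\xi<-1$, they lie in $[1/2,1]$ and $[3/4,5/4]$, respectively.
- If $\xi>1$, then after division by $e^{\xi-1}$ they lie in $[1,7/2]$ and $[3/4,5/4]$, respectively. ∎

*Proof of Theorem 4.3.* We have $\kappa_v^2\le16nd_v^2L^2/T$. If $(441\kappa_v)^2>1/2$ for some $v$, then $\Gamma/N\ge2$ for large $c_1$, and the claim is trivial. Assume otherwise, and work on the event of Lemma A.2.

Define the width of a trial by
$$w_t(z)=\frac{(b_t(z)-a_t(z))^2}{\bar\sigma_t^2(z)}\le b_t(z)\le1.$$
Two Bernoulli laws with means in $[a,b]$ have $h^2\le(b-a)^2(1/b+1/(1-a))$. For $[a,b]=[a_t(z),b_t(z)]$, this is at most $2w_t(z)$. Let $\mathbb E_t$ condition on the history before round $t$. Lemma A.1 and the triangle inequality through $y^*$ give
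$$\mathrm{diam}_t(S_t)\le80\,\mathbb E_t\sum_{z\text{ in round }t}w_t(z).\tag{3}$$

*Negligible trials.* Each one activates its node with probability at least $1/2$. A node therefore has at most two of them per round in expectation. Their contribution to (3), summed over all rounds, is $O(N\sum_v\kappa_v^2)=O(nDL^2)$.

*Regular trials.* Fix $v$. Give a regular trial at $v$ in round $t$ the feature $\mathbf x=y^*(z)\mathbf 1_z/\bar\sigma_t(z)$. Let $\boldsymbol\Sigma_t$ be $Q^{-2}\mathbf I$ plus the sum of $\mathbf x\mathbf x^\top$ over these trials in earlier rounds. Lemmas A.2 and A.3 give
$$\|\Phi(y)\|^2_{\boldsymbol\Sigma_t}\le d_v+100\beta_v\qquad\text{for all }y\in\mathcal C_{t,v}.$$
By Lemma A.3 and Cauchy–Schwarz, $w_t(z)=O(\beta_v\|\mathbf x\|^2_{\boldsymbol\Sigma_t^{-1}})$.

Let $\omega_t$ be the sum of $\|\mathbf x\|^2_{\boldsymbol\Sigma_t^{-1}}$ over the regular trials at $v$ in round $t$. There are at most $d_v\le\beta_v$ such trials, so their total width is $O(\beta_v\min\{1,\omega_t\})$.

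We now use the elliptical potential argument of Abbasi-Yadkori et al. (2011). We have $\det\boldsymbol\Sigma_{t+1}\ge(1+\omega_t)\det\boldsymbol\Sigma_t$. Since $\bar\sigma_t^2(z)\ge y^*(z)/Q$, each round adds at most $d_vQ$ to the trace. Thus
$$\sum_{t\le N}\min\{1,\omega_t\}\le2\log\frac{\det\boldsymbol\Sigma_{N+1}}{\det\boldsymbol\Sigma_1}\le2d_v\log(1+NQ^3)\le8d_vL.$$

Let $H_t\in[0,m]$ be the total width of all regular trials in round $t$. Summing over $v$ gives $\sum_tH_t=O(DL^2)$. Moreover, $\mathbb E_te^{-H_t/m}\le\exp(-\mathbb E_tH_t/(2m))$. By Markov's inequality, with probability at least $1-1/Q$,
$$\sum_t\mathbb E_tH_t\le2\sum_tH_t+2mL.$$

Combining the two kinds of trial gives $\sum_t\mathrm{diam}_t(S_t)=O(nDL^2)$. The confidence sets are nested and $S_t$ maximizes the diameter. Hence $\max_{S\in\mathcal A}\mathrm{diam}_{N+1}(S)\le\Gamma/N$. Both $\hat y$ and $y^*$ lie in $\mathcal C_{N+1}$, which completes the proof. ∎

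## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 5.1

Condition on an output $\hat y$ for which Theorem 4.3 holds, and put $\eta=\Gamma/N$. Then $|\hat F(S)-F(S)|\le\sqrt\eta$, which covers step 2.

If steps 3 and 4 are run, then $\Xi/N<\sqrt{\Gamma/N}$, so $N\ge\Xi$. Since $\iota\le L+n\le n^2L$, we have
$$\eta\le1,\qquad J\ge N/(2\Gamma)\ge\iota.$$

Fix $S\in\mathcal A$. Put $C(\mathbf S)=\hat{\mathbb E}\min\{1,u_R(\mathbf S,S)\}$, so that $\mathbb E_\nu C\le2n/\Gamma$. By part 1 of Theorem 4.1, the conditional bias of a block is
$$b(\mathbf S):=\mathbb E[U\mid\mathbf S]-(F(S)-\hat F(S))=\hat{\mathbb E}\Big[\sum_i\alpha_i(R)\rho_R(S_i)-\rho_R(S)\Big].$$
On $\{u_R\le1\}$, the linear terms cancel by (1), and $|\alpha_i(R)|\le1$. Part 2 bounds this contribution by $4(\Gamma+1)mL\eta$. The complementary event has probability at most $C(\mathbf S)$, and part 4 applies to it. Therefore
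$$|b(\mathbf S)|\le b_0+2\sqrt{\eta\,C(\mathbf S)},\qquad\text{where }b_0=9\Gamma mL\eta\le9\Xi/N.$$
In particular, $|\mathbb E_\nu b|\le b_0+\sqrt{8n/N}$.

Given $\mathbf S$, the cascades are independent. Part 3 gives $\mathrm{Var}(U\mid\mathbf S)\le2C(\mathbf S)+2\Gamma\eta$. By the law of total variance,
$$\mathrm{Var}\,U\le\mathbb E_\nu\mathrm{Var}(U\mid\mathbf S)+\mathbb E_\nu b^2\le\frac{20n}{\Gamma}+\frac{2\Gamma^2}{N}+2b_0^2.$$

The blocks are independent and identically distributed, and $|U|\le2\Gamma$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$, their average differs from $\mathbb EU$ by
$$O\Big(\sqrt{\frac{\iota\,\mathrm{Var}\,U}{J}}+\frac{\Gamma\iota}{J}\Big)=O\Big(\sqrt{\frac{n\iota}{N}}+\frac{\iota\Gamma^2}{N}+b_0\Big)=O\Big(\sqrt{\frac{n\iota}{N}}+\frac\Xi N\Big).$$
Add the bias and take a union bound over $S\in\mathcal A$. The additional failure probability is at most $2/Q$. ∎

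### B.2 Proof of Theorem 5.2

The warm-up costs at most $n^2N_0\le2n\sqrt{nT}$. The probability that the warm-up or some completed phase fails is at most $2/T^2+T(n+3)/Q=O(1/T)$. Failures, discretization and the first phase together cost $O(n)$ in expectation.

Suppose nothing fails. By Lemma 5.1, an optimal set is never discarded. Every set that survives phase $N$ has regret at most $4n\varepsilon_N$ per round, and the next phase has at most $4N$ rounds. The remaining regret is thus at most
$$\sum_{N=2^i\le T}16nN\varepsilon_N=O\Big(\min\big\{n\sqrt{\Gamma T},\ n\sqrt{n\iota T}+n\Xi L\big\}\Big).$$
Substitute the definitions of $\Gamma$ and $\Xi$, and use $|\mathcal S|\le(en/k)^k$. ∎

### B.3 Proof of Theorem 5.4

Throughout, $n\ge ck^5$ with $c$ sufficiently large. By Bertrand's postulate, there is a prime $q$ with $n/(400k)\le q^2\le n/(100k)$. Set
$$\ell=2k,\quad \mu=1-\frac1\ell,\quad W=\lfloor n/4\rfloor,\quad M=\lfloor n/100\rfloor,\quad \Delta=\frac{q}{100\sqrt T}.$$
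Then $q\ge\ell^2$, $W\ge4\ell^4$, $\Delta\le1/(2n)$ and $k\ell\Delta\le1$.

**The Pool.** There are $W$ pool nodes and $M$ followers. We say that a node has *rate* $a$ if it has an edge to every pool node other than itself, each blocked with probability $e^{-a/W}$. Pool nodes have rate $\mu$. Each pool node also has an edge to each follower, blocked with probability $e^{-1/\ell^2}$. Counting paths shows that a pool node reaches at most $\sum_{i\ge0}\mu^i=\ell$ pool nodes in expectation.

**The Gadgets.** A *line* means an affine line in $\mathbb F_q^2$ with slope in $\{1,\dots,\ell\}$. There are $k$ gadgets, and each contains:

- for each $x\in\mathbb F_q^2$, a *selector* $s_x$ of rate 2 and a *point node* $u_x$ of rate $1/n$;
- for each line $\lambda$ of slope $j$, a path $w_{\lambda,1}\to\dots\to w_{\lambda,j+1}$, whose last node, denoted $w_\lambda$, has rate $1/n$;
- a *clock* path of $\ell+1$ nodes, each of rate $1/k$;
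- $\lfloor n/(2k)\rfloor$ *bonus nodes*.

Within its gadget, $s_x$ has edges to $u_x$, to the first clock node, to all bonus nodes, and to $w_{\lambda,1}$ for each $\lambda\ni x$. For a line $\lambda$ of slope $j$, the node $w_{\lambda,j}$ has edges to all $u_{x'}$ with $x'\in\lambda$. Edges inside a gadget are always live.

A gadget has at most $5q^2\le n/(20k)$ non-bonus nodes. The construction thus uses fewer than $n$ nodes, and we pad it with isolated ones.

**The Instances.** An instance is indexed by $(x_1^*,\dots,x_k^*)\in(\mathbb F_q^2\cup\{\bot\})^k$. If $x_g^*\ne\bot$, we modify gadget $g$. We lower the rate of $u_{x_g^*}$ by $\Delta$, and raise the rate of $w_\lambda$ by $\Delta$ for each of the $\ell$ lines through $x_g^*$.

Call a seed set *canonical* if it consists of one selector from each gadget. The selector $s_x$ activates $u_x$ at step 1. At step $j+1$, it activates $w_\lambda$ and the remaining point nodes of the line $\lambda\ni x$ of slope $j$. The modification therefore acts as follows:

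- If $x\ne x_g^*$, it changes the total newly active rate at no step. Either no modified node is reached, or $u_{x_g^*}$ and one modified $w_\lambda$ are reached together.
- If $x=x_g^*$, it changes this rate by $-\Delta$ at step 1 and by $+\Delta$ at each of steps $2,\dots,\ell+1$.

Hence the total rate of the gadget nodes reached from a canonical set $(s_{x_1},\dots,s_{x_k})$ is
$$\varrho=\bar\varrho+(\ell-1)\Delta\,|\{g:x_g=x_g^*\}|\le2\ell+3\le4\ell.\tag{4}$$
Both $\bar\varrho$ and the number of gadget nodes reached are the same for all canonical sets.

**Lemma B.1.** *In every instance, a non-canonical set has regret at least $n/(4k)$ per round.*

*Proof.* Let $d\ge1$ be the number of gadgets with no selector in $S$. Let $S_0\subseteq S$ contain one selector from each other gadget, so that $|S\setminus S_0|\le d$.

The gadget nodes reached from any single node have total rate at most $2+(\ell+1)/k+2\le7$. A single node thus reaches at most $7\ell$ pool nodes and $7M/\ell$ followers in expectation. A node of $S\setminus S_0$ adds no bonus node except possibly itself. It therefore adds influence at most
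$$1+\frac n{20k}+7\ell+\frac{7M}\ell\le\frac n{8k}.$$
Completing $S_0$ to a canonical set adds at least $d\lfloor n/(2k)\rfloor\ge3dn/(8k)$. ∎

**Lemma B.2.** *If no $x_g^*$ equals $\bot$, a canonical set has regret at least $\Omega(n\Delta)\,|\{g:x_g\ne x_g^*\}|$ per round.*

*Proof.* Let $K$ be the number of pool nodes with a live path to a fixed follower. This follower stays inactive with probability $\mathbb Ee^{-\varrho K/W}$. We claim that
$$\mathbb P\Big(\frac1{4\ell}\le\frac KW\le\frac4\ell\Big)\ge\frac12.\tag{5}$$
Counting paths gives $\mathbb EK\le W/\ell$, so the upper inequality fails with probability at most $1/4$.

For the lower inequality, explore backwards from the follower, one pool node at a time. Let $N_i$ count the pool nodes with a live edge to the follower or to one of the first $i$ explored nodes. Use independent dummy edges for nodes already discovered and for steps after the exploration ends. Then $N_K=K$ and
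$$N_i\sim\mathrm{Bin}(W,1-e^{-a_i}),\qquad a_i=\ell^{-2}+\mu i/W.$$
For $i\le W/(4\ell)$, we have $a_i-i/W\ge3/(4\ell^2)$ and $a_i\le3/(4\ell)$. Hence
$$1-e^{-a_i}-i/W\ge a_i-a_i^2/2-i/W\ge1/(4\ell^2).$$
Hoeffding's inequality and a union bound give $\mathbb P(K\le W/(4\ell))\le We^{-W/(8\ell^4)}$. For large $c$ we have $W/\ell^4\ge W^{1/5}$, and this probability is at most $1/4$. This proves (5).

For $\varrho\le4\ell$, the follower's activation probability therefore has derivative
$$\mathbb E[(K/W)e^{-\varrho K/W}]\ge e^{-16}/(8\ell).$$
The expected number of active pool nodes is nondecreasing in $\varrho$. By (4), correcting one selector thus gains at least $M(\ell-1)\Delta e^{-16}/(8\ell)=\Omega(n\Delta)$. ∎

**Lemma B.3.** *Consider two instances that differ only in that the first has $x_g^*=\bot$ and the second has $x_g^*=x$. Let $P_\bot^S$ and $P_x^S$ be their cascade laws. Then*
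$$\mathrm{KL}(P_\bot^S\,\|\,P_x^S)\le\begin{cases}400\Delta^2\,\mathbb 1\{x_g=x\},&S\text{ canonical},\\ 6nk\Delta^2,&\text{otherwise}.\end{cases}$$

*Proof.* Data processing from Poisson distributions gives
$$\mathrm{kl}(e^{-a},e^{-b})\le a\log(a/b)-a+b\le(a-b)^2/b.\tag{6}$$
For any $S$, we may bound the divergence by revealing all edges. There are $(\ell+1)W$ modified edges, and each contributes at most $2n\Delta^2/W$. This proves the second case.

Let $S$ be canonical. If $x_g\ne x$, the two laws coincide. Suppose $x_g=x$, and work under $P_\bot^S$. Let $\varrho_j$ be the total rate of $B_j$. Let $Z_j$ and $I_j$ be the numbers of pool nodes in $B_j$ and $A_j$. Then $\varrho_0=\ell$, and the clocks give
$$\varrho_j\ge1+\mu Z_j\qquad(1\le j\le\ell+1).$$
The two laws differ only in the pool trials made by $B_1,\dots,B_{\ell+1}$. By (6) and the chain rule,
$$\mathrm{KL}(P_\bot^S\,\|\,P_x^S)\le2\Delta^2\sum_{j=1}^{\ell+1}\mathbb E[1/\varrho_j].\tag{7}$$

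Given the past, $Z_{j+1}\sim\mathrm{Bin}(W-I_j,1-e^{-\varrho_j/W})$. We use the elementary bounds
$$\mathbb E\frac1{1+\mathrm{Bin}(N,p)}\le\frac1{Np},\qquad \frac1{1-e^{-a}}\le1+\frac1a.$$
For $0\le j\le\ell$, on the event $I_j\le W/\ell$, they give
$$\mathbb E[1/\varrho_{j+1}\mid\text{past}]\le\mu^{-2}(1/\varrho_j+1/W).$$
Put $\delta_0=1/\ell$ and $\delta_j=\mathbb E[\mathbb 1\{I_{j-1}\le W/\ell\}/\varrho_j]$. Since $I_j$ is nondecreasing, $\delta_{j+1}\le\mu^{-2}(\delta_j+1/W)$. As $\mu^{-2(\ell+1)}\le64$, it follows that $\delta_j\le128/\ell$ for $j\le\ell+1$.

Finally, $\mathbb EI_j\le\varrho\ell\le4\ell^2$, so $\mathbb P(I_j>W/\ell)\le4\ell^3/W\le1/\ell$. Since $\varrho_j\ge1$, we obtain $\mathbb E[1/\varrho_j]\le129/\ell$. Substituting in (7) proves the first case. ∎

*Proof of Theorem 5.4.* We may assume that the expected regret is at most $n\sqrt{nkT}$ on every instance above, since otherwise we are done. By Lemma B.1, the expected number of non-canonical rounds is then at most
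$$T_0=4k\sqrt{nkT}\le T/4.$$

Fix $g$ and all coordinates other than $x_g^*$. Let $T_x$ count the canonical rounds with $x_g=x$. Pinsker's inequality, the chain rule and Lemma B.3 give
$$\mathbb E_xT_x\le\mathbb E_\bot T_x+T\sqrt{200\Delta^2\,\mathbb E_\bot T_x+3nk\Delta^2T_0}.$$
Average over $x\in\mathbb F_q^2$, using Jensen's inequality and $\sum_xT_x\le T$. We have $200\Delta^2T/q^2=0.02$. Since $T\ge n^6$ and $k^3\le n$, we also have $3nk\Delta^2T_0\le0.02$. Therefore
$$\frac1{q^2}\sum_x\mathbb E_xT_x\le\frac T{q^2}+\frac T5\le\frac T2.$$

Now draw the instance uniformly from $(\mathbb F_q^2)^k$. For each $g$, the expected number of canonical rounds with $x_g\ne x_g^*$ is at least $T/4$. By Lemma B.2, the average regret is
$$\Omega(kTn\Delta)=\Omega(nkq\sqrt T)=\Omega(n\sqrt{nkT}).\qquad∎$$
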